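# Sharp limits of weak learnability in multi-index models with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian multi-index models without trivial directions, Troiani et al. identified the sample ratio $\alpha_c$ above which approximate message passing amplifies side information of small strength $\lambda$. We determine the corresponding threshold for all algorithms that read the data $K$ times and keep $S$ bits, with no limit on computation. It equals $\alpha_c\,\theta/(1-e^{-\theta})$, where $\theta=K^{-1}\log\frac1{\lambda+S/d^2}$, and $\lambda=0$ is allowed. A mini-batch Krylov method attains it for every link. The matching lower bound is unconditional and holds for links with an arbitrarily small amount of noise. We also solve the case where the data are grouped by task. The threshold is then given by an ordered product of non-commuting exponentials. Grouping makes no difference with one index, but with $p$ indices it can reduce the sample complexity by a factor arbitrarily close to $p$.

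## 1 Introduction

Learning a feature from high-dimensional data costs samples, memory, and passes over the data. Multi-index models are a natural place to compare these costs. The label depends on a covariate $x\in\mathbb R^d$ through a fixed number $p$ of projections,
$$y=g(W^\top x,\xi),\qquad W\in\mathbb R^{d\times p},$$
where $\xi$ is independent noise. Phase retrieval, narrow two-layer networks and sparse parities all have this form.

Troiani et al. (2024, Theorem 4.2) studied these models with $n=\alpha d$ samples, when no direction can be found by a statistic linear in $x$. Given side information of strength $\lambda$, approximate message passing (AMP) reaches constant overlap with $W$ in $O(\log 1/\lambda)$ iterations if $\alpha>\alpha_c$. It stays near its initialization if $\alpha<\alpha_c$. Their case for $\alpha_c$ as a general barrier rests on the optimality of AMP among first-order methods run for a bounded number of iterations (Celentano et al., 2020).

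We replace AMP by an arbitrary algorithm with bounded memory. Our **main contributions** are the following.

- We find the exact trade-off between samples, memory, passes and side information (Theorem 3.1). It shows that $\alpha_c$ is the many-pass end of a curve whose one-pass end is $n=\alpha_c\,d\log(d^2/S)$ when $\lambda=0$. It also gives the optimal constant in front of $\log 1/\lambda$.
- We extend the stability statement below $\alpha_c$ from AMP to all algorithms with subquadratic memory, even with polynomially many passes (Theorem 3.2).
- We find the threshold for data grouped by task (Theorem 4.1). For $p\ge2$ it is not determined by $\alpha_c$.

**Further related work.** For $p=1$, the constant $\alpha_c$ goes back to Mondelli and Montanari (2018) and Barbier et al. (2019). Spectral methods attain it without side information. This was shown for commuting models by Kovačević et al. (2025) and Defilippis et al. (2025), and without commutativity by Krzakala et al. (2026). Chen et al. (2026) proved that randomly initialized AMP attains it in $O(\log d)$ iterations for phase retrieval. These works do not address the optimal use of memory or passes.

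One-pass SGD needs order $d\log d$ samples at information exponent two (Ben Arous et al., 2021), and full-batch gradient descent can do better (Kovačević et al., 2026). Lower bounds for general memory-bounded algorithms are known for several related problems (Dudeja and Hsu, 2022; Garg et al., 2026; arXiv:2612.42591). They concern orders of growth, whereas we need the leading constant.

Our proofs borrow several ideas. The reduction from streaming to communication is classical (Alon et al., 1999). The Fisher information of a transcript is used as in Barnes et al. (2019). The averaging in Lemma B.2 comes from stochastic localization (Eldan, 2013). Lemma B.6 combines Stein kernels (Chatterjee, 2009), heat-flow transport (Kim and Milman, 2012), and a decomposition of Bauerschmidt and Bodineau (2019). The algorithm is related to mini-batch AMP (Manoel et al., 2017), and we analyse it by Gaussian conditioning (Bolthausen, 2014).

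## 2 Settings and definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Definition 1 (Model).** The entries of $W\in\mathbb R^{d\times p}$ are independent standard Gaussians. A sample is $x\sim\mathcal N(0,I_d/d)$ together with $y=g(W^\top x,\xi)$. The side information is $V=\sqrt\lambda\,W+\sqrt{1-\lambda}\,\Xi$, where $\Xi$ is an independent copy of $W$. For $z\sim\mathcal N(0,I_p)$ and $y=g(z,\xi)$, set
$$G(y)=\mathbb E[zz^\top-I\mid y],\qquad \mathcal F(M)=\mathbb E[G(y)MG(y)],\qquad \alpha_c=1/\|\mathcal F\|.$$

The operator $\mathcal F$ is that of Troiani et al. It is self-adjoint and preserves the positive semidefinite (PSD) cone, so its norm is attained at a PSD eigenmatrix. Throughout, links are fixed and known. They satisfy $\mathcal F\ne0$ and $\mathbb E[z\mid y]=0$, the latter meaning that there are no trivial directions.

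**Definition 2 (Weak recovery).** The overlap of $\hat W\neq0$ is $\mathrm{Ov}=|\hat W^\top W|^2/(d\,|\hat W|^2)$. Weak recovery means that $\mathbb P(\mathrm{Ov}\ge c)\to1$ for some constant $c>0$.

**Definition 3 (Streaming algorithm).** A $(K,S)$-algorithm reads the $n=\alpha d$ samples in their given order, $K$ times, and keeps $S$ bits between consecutive samples. Each update is an arbitrary measurable function of the time, the state, the current sample, $V$, and an independent random seed. The output is a function of the final state, $V$ and the seed.

The following assumption is used only in the lower bounds.

**Assumption 1 (Noisy link).** There are $\sigma>0$ and $0<c\le C$ such that $y$ is drawn from $\ell(y\mid z+\sigma\epsilon)$, with $\epsilon\sim\mathcal N(0,I_p)$. Here $\ell(\cdot\mid\zeta)$ is a probability density with respect to the marginal law of $y$, and $c\le\ell\le C$.

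Every real-valued link can be approximated by noisy ones. Evaluate it at $(z+\sigma\epsilon)/\sqrt{1+\sigma^2}$, quantize the output, and replace it by a random label with small probability. This keeps $\mathbb E[z\mid y]=0$ and changes $\alpha_c$ as little as desired.

## 3 Phase transitions

**Theorem 3.1.** Fix $\varepsilon,c_0>0$. Let $d\log^7d\le S\le d^{2-c_0}$, $1\le K\le d^{o(1)}$ and $0\le\lambda=o(1)$. Put
$$\theta=\frac1K\log\frac1{\lambda+S/d^2},\qquad \alpha_*(\theta)=\alpha_c\,\frac{\theta}{1-e^{-\theta}}.\tag{1}$$

(i) If $\alpha\ge(1+\varepsilon)\alpha_*(\theta)$, some $(K,S)$-algorithm achieves weak recovery, using polynomially many arithmetic operations.

(ii) If $\alpha\le(1-\varepsilon)\alpha_*(\theta)$ and Assumption 1 holds, every $(K,S)$-algorithm has $\mathbb E\,\mathrm{Ov}\to0$.

The side information may vanish arbitrarily slowly, so the regime of Troiani et al. is included. Below $\alpha_c$ we have a bound for every $\lambda$.

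**Theorem 3.2.** Under Assumption 1, fix $\alpha<\alpha_c$. There is a constant $C$ such that, for large $d$, all $\lambda\in[0,1]$, all $K\ge1$ and all $S\ge d$, every $(K,S)$-algorithm satisfies
$$\mathbb E\,\mathrm{Ov}\le C\lambda+(K\log d)^C\,S/d^2 .$$

The proofs are in the supplemental material. Informally, formula (1) arises as follows. The memory holds about $S/d$ vectors, whose span has overlap $S/d^2$ with $W$ by chance. A batch of $\delta d$ samples, read when the overlap is $M$, contributes $\delta\mathcal F(M)$. Reading it again replaces its earlier contribution. With time measured in passes, this gives
$$M(t)=\alpha\int_{t-1}^t\mathcal F(M(s))\,ds ,\tag{2}$$
which has a solution growing like $e^{\theta t}$ when $\alpha=\alpha_*(\theta)$.

The main work is to show that no other use of the memory does better. A sample carries more Fisher information than $\mathcal F$ accounts for, because the link has Hermite components of degree above two. We prove that these components do not speed up the growth.

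We illustrate Theorem 3.1 in three cases.

(i) **One pass.** For $\lambda=0$ and $S=d^{s+o(1)}$, the threshold is $n=(2-s)\,\alpha_c\,d\log d$.

(ii) **Proportional regime.** Fix $\alpha>\alpha_c$ and let $\alpha_*(\theta_\alpha)=\alpha$. The optimal number of passes is $(1+o(1))\,\theta_\alpha^{-1}\log\frac1{\lambda+S/d^2}$. Since $\theta/(1-e^{-\theta})\le e^{\theta/2}$, we have $\theta_\alpha\ge2\log(\alpha/\alpha_c)$. This is at least twice the rate per iteration of the linearized state evolution of AMP.

(iii) **Sparse parity.** Let $y=\mathrm{sign}((z_1+\sigma\epsilon_1)(z_2+\sigma\epsilon_2))$, flipped with probability $\varrho\in(0,\frac12)$. Both parts apply, with $\alpha_c=\frac{\pi^2}{4}(1+\sigma^2)^2/(1-2\varrho)^2$.

**Remarks on GD.** Consider a network with $d^{1+o(1)}$ parameters of polylogarithmic precision, trained by full-batch gradient descent or by SGD in a fixed data order. This is a streaming algorithm with $S=d^{1+o(1)}$. For a noisy link and $\lambda=0$, a single epoch therefore needs $(1-o(1))\alpha_cd\log d$ samples. This holds for any architecture, loss, label transformation or step size, and also when small batches are reused on the spot.

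## 4 The order of the data

Suppose now that the stream has $q$ consecutive stages. Stage $j$ has $\lfloor w_jn\rfloor$ samples from a link $g_j$ with operator $\mathcal F_j$, and all stages share the same $W$. The weights $w_j>0$ are fixed and sum to one. The shuffled counterpart is the single stochastic link $y=(j,g_j(z,\xi))$, with $j$ drawn according to $w$. Its operator is $\bar{\mathcal F}=\sum_jw_j\mathcal F_j$.

Call $\mathcal F$ *irreducible* if $(\mathrm{Id}+\mathcal F)^{p-1}$ maps every nonzero PSD matrix to a positive definite one. For the operator of a link, this means that no proper nonzero subspace is almost surely invariant under $G(y)$. Define
$$\Pi(\gamma)=e^{\gamma w_q\mathcal F_q}\cdots e^{\gamma w_1\mathcal F_1}.$$

**Theorem 4.1.** Suppose that $q=1$ or that every $\mathcal F_j$ is irreducible. Then Theorem 3.1 holds for the staged stream, with Assumption 1 imposed on every link in part (ii), and with $\alpha_*(\theta)$ the unique solution of
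$$\text{spectral radius of }\ \Pi\big(\alpha_*(1-e^{-\theta})\big)=e^\theta.\tag{3}$$
Moreover,
$$\lim_{\theta\to0}\alpha_*(\theta)=\frac1{\|\sum_jw_j\mathcal F_j\|},\qquad\lim_{\theta\to\infty}\frac{\alpha_*(\theta)}\theta=\frac1{\sum_jw_j\|\mathcal F_j\|}.\tag{4}$$

For $q=1$, equation (3) reduces to (1). By (4), the order does not matter when there are many passes. With few passes, grouping is strictly better than shuffling unless the $\mathcal F_j$ share a leading eigenmatrix, as they always do for $p=1$.

For an example, take $q=p$, $w_j=1/p$, and a noisy single-index link with threshold $1/\nu$. In stage $j$, apply it to $v^\top z$, where $v$ is recorded in the label. Let $v$ be the $j$-th coordinate vector with probability $1-\varrho$, and a uniform unit vector otherwise. Each $\mathcal F_j$ is irreducible. As $\varrho\to0$, we have $\|\mathcal F_j\|\to\nu$ and $\|\bar{\mathcal F}\|\to\nu/p$. Grouping thus saves a factor close to $p$ in one pass. The rare mixed samples transfer the progress made on one index to the next.

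**Final remarks.** The lower bounds are not proved for noiseless links or for reshuffling between passes. Our algorithm is not Bayes-AMP, so we do not settle the conjecture of Troiani et al. on its random initialization. We treat only the first direction to be learned. The cost of the later steps of their grand staircase remains open.

# Supplemental material

We treat staged streams, which include the case $q=1$. Write $L=\log d$. Constants $c,C$ never depend on $d,\theta,K,S,\lambda$. An event is *negligible* if its probability is $d^{-\omega(1)}$.

## A The growth profile

Let $\mathcal F^t$ be $1$-periodic in $t$, equal to $\mathcal F_1,\dots,\mathcal F_q$ on consecutive intervals of lengths $w_1,\dots,w_q$.

**Lemma A.1.** Let the $\mathcal F_j$ be irreducible. Then (3) has a unique solution, (4) holds, and $\alpha_*\asymp1+\theta$. With $\gamma=\alpha_*(1-e^{-\theta})$, the equation $M'=\gamma\mathcal F^t(M)$ has a solution such that
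$$\operatorname{tr}M(0)=1,\quad M(t+1)=e^\theta M(t),\quad M(t)\succeq c\|M(t)\|I,\quad(\log\operatorname{tr}M)'\asymp\theta.$$

*Proof.* By the Perron–Frobenius theorem, a map preserving the PSD cone has a PSD eigenmatrix for its spectral radius. Any positive definite eigenmatrix belongs to that eigenvalue. For $s>0$, irreducibility implies that $e^{s\mathcal F_j}$ maps nonzero PSD matrices to positive definite ones. Hence the Perron eigenmatrices of $\mathcal F_j$ and of $\Pi(\gamma)$ are positive definite.

Comparing $I$ with the former gives $ce^{s\|\mathcal F_j\|}I\preceq e^{s\mathcal F_j}(I)\preceq Ce^{s\|\mathcal F_j\|}I$. The logarithm of the spectral radius of $\Pi(\gamma)$ is therefore $\gamma\sum_jw_j\|\mathcal F_j\|+O(1)$.

Let $M_\gamma$ be a Perron eigenmatrix of $\Pi(\gamma)$ with trace one. For $\gamma'>\gamma$, expanding the exponentials gives $\Pi(\gamma')M_\gamma\succ\Pi(\gamma)M_\gamma$. So the spectral radius increases strictly and continuously from $1$ to $\infty$. This proves uniqueness and the second limit in (4).

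As $\gamma\to0$ we have $\Pi(\gamma)=\mathrm{Id}+\gamma\bar{\mathcal F}+O(\gamma^2)$. Every limit point of $M_\gamma$ is then a PSD eigenmatrix of the irreducible map $\bar{\mathcal F}$, so it is positive definite with eigenvalue $\|\bar{\mathcal F}\|$. This proves the first limit, and bounds the condition number of $M_\gamma$ for $\gamma\le\gamma_0$. For $\gamma\ge\gamma_0$, $M_\gamma$ lies in the image of the cone under $e^{\gamma_0w_q\mathcal F_q}$, and compactness bounds its condition number.

Take $M(0)=M_\gamma$. Each stage changes the condition number by a bounded factor, so $M(t)$ is uniformly well conditioned. Thus $(\log\operatorname{tr}M)'\asymp\gamma$. Integrating over one period gives $\gamma\asymp\theta$. ∎

We will use a discrete version. Let $\alpha\asymp\alpha_*$, and cut the stages into batches of $\delta d$ samples, adding or removing $O(1)$ batches. Let $B$ be their number. A *round* is one reading of one batch, and $\mathcal F_{[r]}$ is the operator of the batch read in round $r$, extended periodically.

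Put $M_r=M(r/B)$. Then $\|M_{r-j}\|\le Ce^{-c\theta j/B}\|M_r\|$, and $M$ changes by a relative amount $O(\delta)$ per round. A Riemann sum for $\int M'$ gives, for $1\le\omega\le B$,
$$\delta\sum_{j=0}^B\|M_{r-j}\|\le C\|M_r\|,\qquad\delta\sum_{j=1}^\omega\mathcal F_{[r-j]}(M_{r-j})=\frac\alpha\gamma(M_r-M_{r-\omega})+O(\delta\|M_r\|).\tag{5}$$
For $\omega=B$ the main term is $(\alpha/\alpha_*)M_r$.

## B Proofs of the lower bounds

**Proposition B.1.** Under Assumption 1, let $0<\theta\le L$, $S\ge d$ and $\alpha\le(1-\varepsilon)\alpha_*(\theta)$. For large $d$, every $(K,S)$-algorithm satisfies
$$\mathbb E\,\mathrm{Ov}\le Ce^{(1-c)\theta K}\big[(1+\theta)\lambda+(KL)^CS/d^2\big].$$

Taking $\theta$ as in (1) proves part (ii) of Theorems 3.1 and 4.1. Letting $\theta\to0$ proves Theorem 3.2.

### B.1 Transcripts and scores

We may assume that the algorithm is deterministic, that $\alpha=(1-\varepsilon)\alpha_*$, and that $K\le d$, $S\le d^2$ and $\lambda\le\eta$. Here $\eta$ is a small constant chosen later.

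Set $m=\lfloor d/L^4\rfloor$, $\delta=m/d$ and $k=S/d$. Pad the stages with ignored samples and cut them into $B$ batches of size $m$. There are $R=KB$ rounds, and $\pi_t$ is the state after round $t$.

The symbol $\mathsf P$ denotes a factor at most $(KL)^C$, which may change from line to line. All variables below have polynomially bounded moments. Hence negligible events can be dropped from expectations, and bounds valid outside them pass to conditional expectations, up to a factor $2$.

By moving half of the noise variance into $\ell$, we may assume that $\ell$ has bounded derivatives of all orders in $\zeta$. A batch consists of $X\in\mathbb R^{m\times d}$, $Z\in\mathbb R^{m\times p}$ and the labels. The rows of $X$ and $Z$ are $x_i$ and $\zeta_i=W^\top x_i+\sigma\epsilon_i$. Put $\Gamma=XX^\top$. We condition each batch on $\|\Gamma-I\|\le4\sqrt\delta$, whose complement is negligible.

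**Private noise.** Let $\tau_1=\sigma^2/2$, and let $\beta_1,\dots,\beta_B$ be independent Brownian motions in $\mathbb R^{d\times p}$. In batch $b$, generate $Z$ as $X(W+\beta_b(\tau_1))$ plus Gaussian columns of covariance $\sigma^2I-\tau_1\Gamma$. This has the correct law. For $\tau\in[0,\tau_1]$ set
$$W_b=W+\beta_b(\tau),\qquad\Omega=(V,W,W_1,\dots,W_B),\qquad\mathcal G_t=\sigma(\Omega,\pi_{\le t}).$$
Given $\Omega$, the batches are independent, and the law of batch $b$ depends only on $W_b$.

Call batch $b$ *consistent* with $\pi_{\le t}$ if it takes $\pi_{t'-1}$ to $\pi_{t'}$ in each of its rounds $t'\le t$. Let $\Lambda_{b,t}(W_b)$ be the probability of this, for fixed $V$ and $\pi_{\le t}$. Then $\mathbb P(\pi_{\le t}\mid\Omega)=\prod_b\Lambda_{b,t}(W_b)$, and the batches remain independent given $\mathcal G_t$. Define
$$u_{b,t}=\nabla\log\Lambda_{b,t}(W_b),\qquad H_{b,t}=\nabla^2\log\Lambda_{b,t}(W_b).$$
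We view a Hessian $H$ as a $p\times p$ array of $d\times d$ blocks. The expressions $x^\top Hx$ and $\operatorname{Tr}H$ denote the $p\times p$ matrices computed block by block.

Let $s\in\mathbb R^{m\times p}$ have rows $s_i=\nabla\log\ell(y_i\mid\zeta_i)$. Given $(X,Z)$, these rows are independent, centred and bounded. Put $\mathbf s_b=X^\top s$ and $\mathbf s_b'=\mathbf s_b\otimes\mathbf s_b+\sum_i\nabla s_i\otimes x_ix_i^\top$. Differentiating under the integral gives
$$u_{b,t}=\mathbb E[\mathbf s_b\mid\mathcal G_t],\qquad H_{b,t}+u_{b,t}\otimes u_{b,t}=\mathbb E[\mathbf s_b'\mid\mathcal G_t].\tag{6}$$
Both identities persist if we also condition on another batch. So $u_{b,t}$ is a martingale in $t$ that starts at zero and moves only in the rounds of batch $b$. We also have
$$|\mathbf s_b|^2\le Cm,\qquad|\operatorname{Tr}\mathbf s_b'|\le Cm,\qquad\mathbb E|\operatorname{Tr}\mathbf s_b'|^2\le Cm.\tag{7}$$
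For the last bound, write $\operatorname{Tr}\mathbf s'_b=\sum_{i\ne i'}\Gamma_{ii'}s_is_{i'}^\top+\sum_i\Gamma_{ii}(\nabla^2\ell/\ell)(y_i\mid\zeta_i)$. Given $(X,Z)$, all terms are centred, and terms with different index sets are orthogonal.

The side information counts as batch $0$. With $\lambda'=\lambda/(1-\lambda)$, set $u_{0,t}=\nabla_W\log p(V\mid W)=\sqrt{\lambda'}\,\Xi$ and $H_{0,t}=-\lambda'I$. Finally, define
$$\mathcal I_r(\tau)=\sum_{b\ge0}\mathbb E|u_{b,r}|^2,\qquad\mathcal H_r(\tau)=\sum_{t\le r}\sum_{b\ge1}\mathbb E|H_{b,t}|^2.$$

**Lemma B.2.** $\mathcal I_r(\tau)$ is nondecreasing in $r$ and in $\tau$, and $\int_0^{\tau'}\mathcal H_r(\tau)\,d\tau\le R\,\mathcal I_r(\tau')$.

*Proof.* As a function of $(\tau,W_b)$, $\Lambda_{b,t}$ solves the backward heat equation. Given $(V,W,\pi_{\le t})$, the process $W_b$ is its Doob transform, so $dW_b=u_{b,t}\,d\tau+d\tilde\beta$ for a Brownian motion $\tilde\beta$. Itô's formula gives $du_{b,t}=H_{b,t}\,d\tilde\beta$. Thus $\frac d{d\tau}\mathbb E|u_{b,t}|^2=\mathbb E|H_{b,t}|^2$. Monotonicity in $r$ follows from (6). Now sum over $b$ and $t$. ∎

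**Stopping.** Fix $\tau$ and a round $r$. Put $U_t=\sum_{b\ge1}|u_{b,t}|^2$, and let $\vartheta$ be independent and uniform on $[\eta d,2\eta d]$. Let $T$ be the minimum of $r$ and the first $t$ with $U_t>\vartheta$. By (7), $U_T\le3\eta d$. Define the $p\times p$ matrices and the error term
$$\mathcal J_{b,r}=\mathbb E\,u_{b,T}^\top u_{b,T},\qquad\mathcal J_r=\sum_{b\ge0}\mathcal J_{b,r},\qquad\mathcal E_r=\mathsf P\big(k+\sqrt{k\mathcal H_r}\big).$$
We have $U_r\le C(1+\theta)d$ and $\mathbb P(T<r)\le\operatorname{tr}\mathcal J_r/(\eta d)$. Therefore
$$\mathcal I_r\le C\eta^{-1}(1+\theta)\operatorname{tr}\mathcal J_r.\tag{8}$$

The next inequality is the rigorous counterpart of (2).

**Proposition B.3.** If batch $b\ge1$ has operator $\mathcal F$, then
$$\mathcal J_{b,r}\preceq\delta\mathcal F(\mathcal J_r)+\big(C\sqrt\eta\,\delta\operatorname{tr}\mathcal J_r+\mathcal E_r\big)I,$$
where $C$ does not depend on $\eta$.

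In Sections B.2–B.4, the symbols $X,Z,y,s,\Gamma$ refer to batch $b$, we write $\mathcal E=\mathcal E_r$, and constants $C$ do not depend on $\eta$.

### B.2 What the other batches reveal

**Lemma B.4.** Let $Q\in\mathbb R^{d\times d}$ be a function of $(\Omega,\pi,\vartheta)$. Let $D\in\mathbb R^{m\times m}$ be a function of $(Z,y,\Gamma)$ with $\|D\|\le C$. Then both
$$\mathbb E\Big|\langle X^\top DX,Q\rangle-\frac{\operatorname{tr}(D\Gamma)\operatorname{tr}Q}d\Big|\qquad\text{and}\qquad\mathbb E\sum_i\Big|x_i^\top Qx_i-\frac{\Gamma_{ii}\operatorname{tr}Q}d\Big|$$
are at most $\mathsf P\sqrt{k\,\mathbb E|Q|^2}$.

*Proof.* Condition on $(\Omega,\vartheta)$. The law of $(X,Z,y)$ is invariant under $X\mapsto XO$, for any rotation $O$ fixing the columns of $W_b$. For fixed $Q$ with $|Q|=1$, the function $O\mapsto\langle O^\top X^\top DXO,Q\rangle$ is $C$-Lipschitz. Its Haar mean is $\operatorname{tr}(D\Gamma)\operatorname{tr}Q/d+O(1)$. By concentration on $SO(d-p)$, its fluctuation is sub-Gaussian with variance proxy $C/d$.

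The matrix $Q$ takes at most $2^{RS}$ values. The sum in the second expression is the maximum of the first over the $2^m$ diagonal sign matrices $D$. The maximum of all these normalized deviations has $L^2$ norm at most $C(1+\sqrt{(RS+m)/d})$. The Cauchy–Schwarz inequality concludes the proof. ∎

Set $h(t)=X\sum_{b'\ne b}u_{b',t}$ and $h=h(T)$, with rows $h_i$. Set $H'=\sum_{b'\ne b}H_{b',T}$. Both sums include $b'=0$. Write $\mathsf h^2=\delta\operatorname{tr}\mathcal J_r$.

**Lemma B.5.** Outside a negligible event, $\max_{i,t}|h_i(t)|\le\mathsf P$. For every unit $v\in\mathbb R^p$,
$$\mathbb E\sum_i(v^\top G(y_i)h_i)^2\le\delta\,v^\top\mathcal F(\mathcal J_r)v+o(\mathsf h^2)+\mathcal E,\qquad\mathbb E|h|^2\le C\mathsf h^2+\mathcal E,\tag{9}$$
$$\mathbb E\sum_i\big(|h_i|^4+|x_i^\top H'x_i|^2\big)\le C\eta\,\mathsf h^2+\mathcal E.\tag{10}$$

*Proof.* Let $b'\notin\{0,b\}$. The direction of $x_i$ is uniform and independent of $\mathbf s_{b'}$. So, outside a negligible event, $|\mathbf s_{b'}^\top x_i|\le\sqrt\delta L$ and $|x_i^\top\mathbf s'_{b'}x_i|\le C$. By (6), $h_i(t)$ is a martingale in the filtration enlarged by batch $b$. Its jumps are $O(\sqrt\delta L)=o(1)$, and $|x_i^\top H_{b',t}x_i|\le C$. Given batch $b$, its initial value is $\mathcal N(0,\lambda'\Gamma_{ii}I)$. This proves the first assertion.

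*Second moments.* In a round $t$ of batch $b'$, let $\Delta_t=u_{b',t}-u_{b',t-1}$. By (6),
$$\mathbb E[\Delta_t\otimes\Delta_t\mid\mathcal G_{t-1}]=H_{b',t-1}-\mathbb E[H_{b',t}\mid\mathcal G_{t-1}].$$
Conditioning also on batch $b$ does not change this matrix. Let $Q$ be its sum over the rounds $t\le T$ of batches other than $b$. Then the predictable covariation of $h_i$ at time $T$ is $x_i^\top Qx_i$, and
$$\mathbb E|Q|^2\le\mathsf P\,\mathcal H_r,\qquad\lambda'dI+\mathbb E\operatorname{Tr}Q\preceq\mathcal J_r.$$
For a bounded PSD-valued function $A(y)$, Lemma B.4 now gives
$$\mathbb E\sum_ih_i^\top A(y_i)h_i\le\mathbb E\Big\langle\frac1d\sum_i\Gamma_{ii}A(y_i),\ \lambda'dI+\operatorname{Tr}Q\Big\rangle+\mathcal E.$$
The first factor is $\delta(\mathbb EA+o(1))$ outside a negligible event. Taking $A=Gvv^\top G$ and $A=I$ proves (9).

*Fourth moments.* The full trace $\operatorname{tr}Q$ is the predictable variation of the stopped martingale $(u_{b'})_{b'\notin\{0,b\}}$, whose squared norm is at most $3\eta d$. Its expected future increase is thus always at most $3\eta d$. Expanding the square gives $\mathbb E(\operatorname{tr}Q)^2\le6\eta d\,\mathbb E\operatorname{tr}Q$.

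Both $|x_i^\top Qx_i|$ and $\operatorname{tr}Q/d$ are at most $\mathsf P$ outside a negligible event. So Lemma B.4 gives
$$\mathbb E\sum_i|x_i^\top Qx_i|^2\le Cm\,\mathbb E(\operatorname{tr}Q)^2/d^2+\mathcal E\le C\eta\mathsf h^2+\mathcal E.$$
Rosenthal's martingale inequality bounds $\mathbb E\sum_i|h_i|^4$ by a constant times this quantity, plus the fourth moments of the jumps and of the initial values. The jumps contribute $o(1)\mathbb E|h|^2$. The initial values contribute $Cm\lambda^2\le C\eta\mathsf h^2$.

*Hessians.* Batch $0$ again contributes $Cm\lambda^2$. For $H''=H'-H_{0,T}$, equations (6) and (7) give $|\operatorname{Tr}H''|\le\mathsf Pd$ and
$$\mathbb E|\operatorname{Tr}H''|^2\le\mathsf Pd+2\,\mathbb EU_T^2\le\mathsf Pd+6\eta d\operatorname{tr}\mathcal J_r.$$
The argument used for $Q$ therefore applies to $H''$, and proves (10). ∎

### B.3 Integration by parts under the posterior of a batch

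Put $\kappa=1+\sigma^2$ and $\Sigma=\Gamma+\sigma^2I$. Given $(X,y)$, the matrix $Z$ has density
$$\rho(Z)\propto e^{-\operatorname{tr}(Z^\top\Sigma^{-1}Z)/2}\prod_i\ell(y_i\mid\zeta_i).$$
We use the derivative $\partial=\Sigma\nabla_Z$, whose $i$-th row is $\partial_i$. It satisfies $\partial_i\log\rho=-\zeta_i+\kappa s_i+((\Gamma-I)s)_i$.

For a single sample, write $\mathbb E[f\mid y]=\mathbb E_{\zeta\sim\mathcal N(0,\kappa I)}[\ell f]$. Suppose that $f(\zeta,y)$ and its derivatives are bounded, and that $\mathbb E[f\mid y]=0$. Let $P_t$ be the semigroup generated by $\kappa\Delta-\zeta\cdot\nabla$, and define
$$\mathcal Tf=\ell^{-1}\int_0^\infty e^{-t}P_t\nabla(\ell f)\,dt.$$
This field and its derivatives are bounded. Since $\nabla P_t=e^{-t}P_t\nabla$, it solves $f=(\zeta-\kappa s)\cdot\mathcal Tf-\kappa\operatorname{div}\mathcal Tf$. Integrating by parts, for bounded Lipschitz $\psi$,
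$$\mathbb E_\rho[(f_i-\mathcal R_i(f))\psi]=\mathbb E_\rho[(\mathcal Tf)_i\cdot\partial_i\psi].\tag{11}$$
Here a subscript $i$ on $f$ or $\mathcal Tf$ means evaluation at sample $i$, and
$$\mathcal R_i(f)=(\Gamma_{ii}-1)(\operatorname{div}\mathcal Tf)_i+(\mathcal Tf)_i\cdot((\Gamma-I)s)_i.$$
By Hoeffding's inequality, the entries of $(\Gamma-I)s$ are at most $\sqrt\delta L$ outside a negligible event. There $\mathcal R_i(f)=o(1)$.

We may apply $\mathcal T$ to each coordinate of the score, because $\mathbb E[s\mid y]=\mathbb E\nabla\ell=\mathbb E[z\mid y]=0$. The resulting $p\times p$ matrix $A=\mathcal Ts$ satisfies
$$\mathbb E[A\mid y]=\mathbb E\nabla^2\ell=G(y).\tag{12}$$
For the score, the remainder in (11) is too large to discard after summing over $i$. The next lemma removes it.

**Lemma B.6.** There are $N\in\mathbb R^{mp\times mp}$ and $\mathfrak r\in\mathbb R^{m\times p}$, both functions of $(Z,y,\Gamma)$, such that $\mathbb E_\rho[(s-\mathfrak r)\psi]=\mathbb E_\rho[N\partial\psi]$ and
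$$\|N-\operatorname{diag}(A_i)\|=o(1),\qquad\mathbb E|\mathfrak r|^2\le C,\qquad\mathbb E\big(\operatorname{tr}(N_{jj'}\Gamma)\big)^2\le Cd.$$
Here $N_{jj'}$, for $j,j'\le p$, are the $m\times m$ blocks of $N$.

*Proof.* **Step 1: $\rho$ is a Lipschitz image of a Gaussian.** Consider any tilt $\rho_{t,a}\propto e^{\langle a,Z\rangle-t|Z|^2/2}\rho$ with $t\ge0$. Write $\Sigma^{-1}=c'I-D$, with $c'\asymp1$ and $0\preceq D\preceq C\sqrt\delta I$. Then write $e^{\langle Z,DZ\rangle/2}$ as a Gaussian average of $e^{\langle D^{1/2}\xi,Z\rangle}$.

This expresses $\rho_{t,a}$ as a mixture over $\xi$ of product measures. Each factor is a bounded perturbation of a Gaussian, so each product has covariance at most $CI$. Its mean is therefore $C$-Lipschitz in $\xi$. The log-density of $\xi$ has Hessian at most $(-1+C\sqrt\delta)I$. The Brascamp–Lieb inequality gives
$$\operatorname{Cov}(\rho_{t,a})\preceq CI.\tag{13}$$
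Since $\|\nabla^2\log\rho\|\le C$, the Brascamp–Lieb and Cramér–Rao inequalities also place this covariance between $(t+C)^{-1}I$ and $(t-C)^{-1}I$ for large $t$.

Let $f$ be the density of $\rho$ with respect to the standard Gaussian, and let $\mathsf Q_u$ be the standard Ornstein–Uhlenbeck semigroup. With $t=1/(e^{2u}-1)$ and a suitable $a$,
$$\nabla^2\log\mathsf Q_uf=t(1+t)\operatorname{Cov}(\rho_{t,a})-tI.$$
This has norm at most $Ce^{-2u}$. We now use Mikulincer and Shenfeld (2022, Lemmas 2 and 3): if $f$ is smooth and these Hessians are bounded and at most $c_uI$, then $\rho$ is the image of the standard Gaussian under an $\exp(\int_0^\infty c_u\,du)$-Lipschitz map. Hence $Z=\Phi(\mathbf g)$ in law, with $\mathbf g$ standard Gaussian and $\Phi$ $C$-Lipschitz.

**Step 2: construction.** Let $\mathcal R=\mathcal R(s)\in\mathbb R^{m\times p}$. Define $\tilde{\mathcal R}$ in the same way, with the entries of $(\Gamma-I)s$ clipped at $\pm\sqrt\delta L$. Then $\tilde{\mathcal R}$ is $C\sqrt\delta L$-Lipschitz in $Z$. Set
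$$\Upsilon=\int_0^\infty\mathsf Q_u(\tilde{\mathcal R}\circ\Phi-\mathbb E_\rho\tilde{\mathcal R})\,du.$$
Mehler's formula gives $\|\nabla\Upsilon\|=o(1)$. With Bessel's inequality, it also gives $|\nabla^2\langle a,\Upsilon\rangle|\le|a|$ for every fixed $a$. By (11) and Gaussian integration by parts, the identity and the first bound hold for
$$N=\operatorname{diag}(A_i)+\mathbb E[\nabla\Upsilon\,\nabla\Phi^\top\mid Z]\,\Sigma^{-1},\qquad\mathfrak r=\mathbb E_\rho\tilde{\mathcal R}+\mathcal R-\tilde{\mathcal R}.$$

**Step 3: the residual.** Taking $\psi=1$ in (11) shows that $\mathbb E_\rho\mathcal R=\bar s$, where $\bar s=\mathbb E_\rho s$. So it suffices to prove $\mathbb E|\bar s|^2\le C$. For this we may undo the conditioning on $\Gamma$.

Let $\bar\ell(y\mid z)=\mathbb E\,\ell(y\mid z+\sigma\epsilon)$. Let $\mu_i$ be the posterior of $W$ given the batch without sample $i$, and let $\bar W_i$ be its mean. Then $\bar s_i=\mathbb E_{\mu_i}\nabla\bar\ell/\mathbb E_{\mu_i}\bar\ell$. Since $c\le\bar\ell\le C$,
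$$\mathbb E|\bar s_i|^2\le C\,\mathbb E\big[\nabla\bar\ell(y\mid W^\top x)\cdot\nabla\bar\ell(y\mid W'^\top x)\big].$$
On the right, $W,W'$ are independent draws from $\mu_i$, and $x,y$ are drawn independently from their marginal laws.

The average over $x$ is a function of the Gram matrix of $(W,W')/\sqrt d$, with bounded derivatives. At the identity, this function vanishes, as do its derivatives in the diagonal blocks, because $\mathbb E\nabla\bar\ell=0$. Taylor's formula gives
$$\mathbb E|\bar s_i|^2\le C\big(\mathbb E|\bar W_i|^2/d+\mathbb E|W^\top W'|^2/d^2+1/d\big).$$
The posterior mean of $W$ given the whole batch is $X^\top\bar s$. Hence $\mathbb E|\bar W_i|^2\le2\,\mathbb E|\bar s|^2+o(1)$. Outside a negligible event, the same formula for $m-1$ samples gives $|\bar W_i|^2\le Cd$, and (13) gives $\operatorname{Cov}(\mu_i)\preceq CI$. Therefore $\mathbb E|W^\top W'|^2\le Cd(1+\mathbb E|\bar W_i|^2)$. Summing over $i$ yields $\mathbb E|\bar s|^2\le C\delta(1+\mathbb E|\bar s|^2)$, which is the claim.

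**Step 4: the traces.** Let $Y$ be column $j'$ of $\Gamma\Sigma^{-1}Z$, so that $\partial_{i'l}Y_i=\Gamma_{ii'}\mathbf 1_{l=j'}$. Let $v$ be the field in $Z$ whose $i$-th row is $Y_i(A_i)_{j\cdot}$. Let $v'=\sum_iY_i\nabla\Upsilon_{ij}$, a field in $\mathbf g$. Write $\partial^*$ for the adjoint of $\partial$ under $\rho$, and $\nabla^*$ for the Gaussian adjoint. The product rule gives
$$\operatorname{tr}(N_{jj'}\Gamma)=\sum_iY_i(s-\mathfrak r)_{ij}-\partial^*v-\mathbb E[\nabla^*v'\mid Z].$$
Under a density $e^{-\phi}$, the adjoint satisfies $\mathbb E(\nabla^*v)^2\le\mathbb E[v^\top\nabla^2\phi\,v+|\nabla v|^2]$. With the bounds of Step 2, the last two terms thus have second moments at most $C(m+\mathbb E|Y|^2)$.

Outside a negligible event, $|Y|^2\le Cm$. The $s_i$ are centred and independent given $(X,Z)$, and $\mathbb E|\mathfrak r|^2\le C$. So the first term also has second moment $O(m)$. ∎

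### B.4 Proof of Proposition B.3

We first transfer integration by parts to the joint law. Given $X$, the variables $(W,W_1,\dots,W_B,Z)$ are jointly Gaussian. Regress the others on $Z$ and hold the residuals fixed. Then $\partial_{ij}$ moves column $j$ of $W$, and of each $W_{b'}$ with $b'\ne b$, in the direction $x_i$. It moves column $j$ of $W_b$ in the direction $(1+\tau)x_i$.

Given these variables and batch $b$, the density of $(V,\pi_{\le t})$ is
$$p(V\mid W)\ \mathbf 1\{\text{batch $b$ is consistent}\}\prod_{b'\notin\{0,b\}}\Lambda_{b',t}(W_{b'}).$$
The indicator does not involve $Z$. So the logarithmic derivative of this density is $h(t)$.

Let $\chi_t=\mathbb P(T=t\mid\mathcal G_t)$. Suppose that $\mathbb E_\rho[f\psi]=\mathbb E_\rho\langle v,\partial\psi\rangle$ for all $\psi$. Let $\Psi_t$ be a polynomial in the entries of $Xu_{b,t}$ and $h(t)$. Apply the identity to $\chi_t\Psi_t$ times the density above, and sum over $t$. This gives
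$$\mathbb E[f\Psi_T]=\mathbb E\langle v,(\partial\Psi)_T+\Psi_Th\rangle+\sum_{t\le r}\mathbb E\,\Psi_t\langle v,\partial\chi_t\rangle.\tag{14}$$
The function $\chi_t$ is $C/(\eta d)$-Lipschitz in $(U_{t'})_{t'\le t}$. By (7),
$$|\partial\chi_t|\le\mathsf Pd^{-1/2}\sum_{b'\ge1,\ t'\le r}|H_{b',t'}|.$$
Also $|Xu_{b,t}|\le C\sqrt m$ and $|h_i(t)|\le\mathsf P$. In both applications below, the last term of (14), summed over $i$, is therefore $O(\mathcal E)$.

Let $a_i=u_{b,T}^\top x_i$, $H=H_{b,T}$ and $\mathsf a^2=\operatorname{tr}\mathcal J_{b,r}$. Optional stopping in (6) gives $\mathcal J_{b,r}=\mathbb E\sum_ia_is_i^\top$.

**First application.** Use Lemma B.6, with $\Psi$ an entry of $a_i$. The residual $\mathfrak r$ contributes $O(\mathsf a)$. The derivative of $a_i$ produces the terms $(1+\tau)\langle X^\top N_{jj'}X,H^{(lj')}\rangle$, where $H^{(lj')}$ is a block of $H$. Their expectations are $O(\mathcal E)$, by Lemma B.4, the trace bound of Lemma B.6, and $|\operatorname{Tr}H|\le\sqrt d\,|H|$. Hence, using (9),
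$$\mathcal J_{b,r}=\mathbb E\sum_ia_i(A_ih_i)^\top+o(\mathsf a\mathsf h)+O(\mathsf a\sqrt{\mathcal E}+\mathcal E).$$

**Second application.** By (12), we may use (11) with $f$ an entry of $A-G$. Take $\Psi$ to be an entry of $a_ih_i^\top$. The cost of replacing $A_i$ by $G(y_i)$ is then at most
$$C\,\mathbb E\sum_i\Big(|x_i^\top Hx_i||h_i|+|a_i||x_i^\top H'x_i|+|a_i||h_i|^2+o(1)|a_i||h_i|\Big)+\mathcal E.$$
By Lemma B.5 and Cauchy–Schwarz, the last three terms of the sum total at most $C\mathsf a(\sqrt\eta\,\mathsf h+\sqrt{\mathcal E})$.

In the first term, Lemma B.4 and $|h_i|\le\mathsf P$ let us replace $x_i^\top Hx_i$ by $\Gamma_{ii}\operatorname{Tr}H/d$, at cost $\mathcal E$. By (6) and (7), $\mathbb E|\operatorname{Tr}H|^2\le Cm(1+\mathsf a^2)$. What remains of this term is thus at most $C\delta(1+\mathsf a)(\mathsf h+\sqrt{\mathcal E})$. Collecting terms and applying Young's inequality,
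$$\mathcal J_{b,r}=\mathbb E\sum_ia_i(G(y_i)h_i)^\top+O\big(\sqrt\eta(\mathsf a^2+\mathsf h^2)+\mathcal E\big).\tag{15}$$

For a unit vector $v$, we have $\mathbb E\sum_i(v^\top a_i)^2\le(1+4\sqrt\delta)\,v^\top\mathcal J_{b,r}v$. Combining this with (15) and (9) gives
$$v^\top\mathcal J_{b,r}v\le\tfrac12v^\top\mathcal J_{b,r}v+\tfrac\delta2v^\top\mathcal F(\mathcal J_r)v+C\sqrt\eta(\mathsf a^2+\mathsf h^2)+\mathcal E.$$
Summing over an orthonormal basis shows that $\mathsf a^2\le C\mathsf h^2+\mathcal E$ for small $\eta$. Substituting this back proves the proposition. ∎

### B.5 Proof of Proposition B.1

If $q=1$, replace $\mathcal F(M)$ by $\mathcal F(M)+\varepsilon_0(\operatorname{tr}M)I$. This map is irreducible and dominates $\mathcal F$. For small $\varepsilon_0$ we still have $\alpha\le(1-\varepsilon/2)\alpha_*$. So Section A applies in all cases.

Put $\tilde M_r=e^{-c_1\theta r/B}M_r$. Choose the constants $c_1$ and $\eta$ small. Then $\|\tilde M_r\|\ge c$ for $r\ge0$. Moreover, (5) and the exponential decay of $\|M_{r-j}\|$ give
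$$\delta\sum_{j=0}^{B-1}\Big(\mathcal F_{[r-j]}(\tilde M_{r-j})+C\sqrt\eta\,(\operatorname{tr}\tilde M_{r-j})I\Big)\preceq(1-\varepsilon/4)\tilde M_r.$$

The matrix $\mathcal J_{b,r}$ equals $\mathcal J_{b,r'}$, where $r'\le r$ is the last round of batch $b$. It is zero if there is no such round. Apply Proposition B.3 at these rounds and sum over $b$. Let $x$ be the least number such that $\mathcal J_r\preceq x\tilde M_r$ for all $r\le R$. We obtain
$$x\le(1-\varepsilon/4)x+C\max_r\frac{\lambda d+\mathcal E_r}{\|\tilde M_r\|}.$$
By (8), the quantity $\mathcal N(\tau)=\max_r\mathcal I_r(\tau)/\|\tilde M_r\|$ therefore satisfies
$$\mathcal N(\tau)\le C(1+\theta)\lambda d+\mathsf Pk+\mathsf P\Big(k\sum_r\mathcal H_r(\tau)/\|\tilde M_r\|\Big)^{1/2}.$$

Let $\Delta=\tau_1/\lceil L^2\rceil$. By Lemma B.2, each interval $[\tau'-\Delta,\tau']$ contains a point at which the last sum is at most $\mathsf P\mathcal N(\tau')$. Since $\mathcal N$ is nondecreasing,
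$$\mathcal N(\tau'-\Delta)\le C(1+\theta)\lambda d+\mathsf Pk+\tfrac12\mathcal N(\tau').$$
Iterating from $\mathcal N(\tau_1)\le CLd$ gives $\mathcal N(0)\le C(1+\theta)\lambda d+\mathsf Pk$.

At $\tau=0$, we have $\nabla_W\log p(V,\pi\mid W)=\sum_bu_{b,R}$, and the summands are orthogonal in $L^2$. The Gaussian log-Sobolev inequality bounds the mutual information by $I(W;V,\pi)\le\frac12\mathcal I_R(0)$.

For fixed $\hat W$ with $|\hat W|=1$, we have $\mathbb E\,e^{|\hat W^\top W|^2/4}\le2^{p/2}$. The entropy inequality then gives $d\,\mathbb E\,\mathrm{Ov}\le4I(W;V,\pi)+2p\log2$. Since $\|\tilde M_R\|\le e^{(1-c_1)\theta K}$, the proposition follows. ∎

## C Proofs of the upper bounds

We prove part (i) of Theorems 3.1 and 4.1, without Assumption 1. By ignoring samples, we may take $\alpha=(1+\varepsilon)\alpha_*$.

### C.1 The algorithm

For each link, choose finitely many bounded, centred, orthonormal functions $\varphi_a(y)$, and set $G_a=\mathbb E[\varphi_aG]$. If their span approximates the entries of $G$ in $L^2$, the map $M\mapsto\sum_aG_aMG_a$ is arbitrarily close to $\mathcal F$. It is then irreducible whenever $\mathcal F$ is. From now on $\mathcal F$ denotes this approximation.

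Cut the stages into batches of size $\lfloor\delta d\rfloor$, where $\delta$ is now a small constant. Reserve the last batch, and read the other $B$ cyclically. Let $\omega=\min(B-1,\omega_0)$, where $\omega_0$ is a large constant. Put $k=\lfloor S/(dL^4)\rfloor$ and $k_0=\max(k,\lambda d)$.

We build mutually orthogonal matrices $E_0,E_1,\dots$ with orthonormal columns. If $k_0=k$, let $E_0$ consist of the first $k$ coordinate vectors. Otherwise let $E_0=V(V^\top V)^{-1/2}$. Write $\Theta_t=E_t^\top W$. In both cases $\Theta_0^\top\Theta_0=k_0(I+o(1))$ with high probability.

In round $t$, let $X$ be the current batch and let $D_a=\operatorname{diag}(\varphi_a(y_i))$. Let $P$ be the projection onto the span of $E_0,\dots,E_{t-1}$. Compute
$$F_t=[E_{t-\omega},\dots,E_{t-1}]\,A_t,\qquad\tilde E_t=\delta^{-1/2}P^\perp[X^\top D_aXF_t]_a,\qquad E_t=\tilde E_t(\tilde E_t^\top\tilde E_t)^{-1/2}.$$
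Negative indices are omitted. This takes one sweep through the batch.

To define $A_t$, consider the ideal recursion
$$\Theta_0^\circ=\Theta_0,\qquad\Theta_t^\circ=\sqrt\delta\,[A_t^\top\bar\Theta_t^\circ G_a]_a.\tag{16}$$
Here $\bar\Theta_t^\circ$ stacks $\Theta_{t-\omega}^\circ,\dots,\Theta_{t-1}^\circ$ vertically, and the blocks indexed by $a$ are also stacked vertically. Inductively, $\bar\Theta_t^\circ$ is a deterministic linear function of $\Theta_0$. As $\Theta_0$ varies, its columns span a space of dimension at most $kp^2$. Let $A_t$ be an orthonormal basis of that space. Thus $A_t$ is deterministic, and each $E_t$ has $O(k)$ columns.

### C.2 The ideal dynamics

Let $Q_0=I$ and $Q_t=\delta\mathcal F_{[t]}(\bar Q_t)$, where $\bar Q_t=\sum_{j=1}^\omega Q_{t-j}$. By the choice of $A_t$, the matrix $\Theta_t^{\circ\top}\Theta_t^\circ$ lies between $(1\pm o(1))k_0Q_t$. Let $\mathcal L_{t,t'}$ be the linear map that propagates a perturbation of $\Theta^\circ_{t'}$ to time $t$ through (16). Let $M^\star$ be a leading PSD eigenmatrix of $\mathcal F_q$, of norm one.

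**Lemma C.1.** There are numbers $n_t>0$, with $n_0=1$, such that for $t\ge t'$,
$$cn_tM^\star\preceq Q_t\preceq Cn_tI,\qquad c(1+c)^{t-t'}\le n_t/n_{t'}\le C^{t-t'},\qquad\|\mathcal L_{t,t'}\|^2\le Cn_t/n_{t'}.$$
Moreover, $n_{KB}\ge ce^{(1+c)\theta K}$.

*Proof.* First let the operators be irreducible, and take $n_t=\|Q_t\|$. Since $\mathcal F_j(I)\succ0$, we have $n_t\asymp\|\bar Q_t\|$ and $n_{t+1}\asymp n_t$.

For small $\delta$, each window contains either $Q_0$ or $p$ consecutive rounds $s,\dots,s+p-1$ of one stage $j$. In the second case,
$$\bar Q_t\succeq\sum_{i<p}(\delta\mathcal F_j)^i(Q_s)\succeq cn_tI.$$
So $\bar Q_t$ and $Q_t$ are uniformly well conditioned.

Multiplication by $A_t^\top$ can only decrease a Gram matrix. A unit perturbation at time $t'$ has Gram matrix at most $CQ_{t'}/n_{t'}$. Its Gram matrix at time $t$ is therefore at most $CQ_t/n_{t'}$. This bounds $\mathcal L_{t,t'}$.

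Next, (5) gives
$$\delta\sum_{j=1}^\omega\mathcal F_{[t-j]}(M_{t-j})\succeq(1+\varepsilon/2)M_t.$$
This is immediate if $\omega=B-1$. Otherwise $\alpha\ge c\delta\omega_0$ is large, so $\theta/B\ge c\delta$. Then $\|M_{t-\omega}\|\le Ce^{-c\delta\omega_0}\|M_t\|$ is small, and we use $\gamma\le\alpha_*$.

For $t>\omega$ we have $\bar Q_t=\delta\sum_{j=1}^\omega\mathcal F_{[t-j]}(\bar Q_{t-j})$. Comparing the two sequences, starting from $\omega$ consecutive times, gives
$$n_t/n_{t'}\ge c(1+\varepsilon/2)^{(t-t')/\omega}\,\|M_t\|/\|M_{t'}\|.$$
Both growth bounds follow, because $B\ge c\theta$.

For general $\mathcal F$ with $q=1$, let $n_t$ solve the scalar recursion with $\mathcal F$ replaced by $\|\mathcal F\|$. The preceding argument applies to that recursion. Positivity gives $Q_t\succeq n_tM^\star$. The scalar recursion also dominates the Frobenius norms of all the Gram matrices, which gives the upper bounds. ∎

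Let $\eta>0$ be a small constant. Stop at the first round $R$ with $k_0n_R\ge\eta^2d$. Then $k_0n_R\asymp\eta^2d$ and $R=O(L)$.

Also $R\le KB$. Indeed, if $\lambda\ge S/d^2$, then $e^{\theta K}\ge d/(2k_0)$ and $e^{c\theta K}\to\infty$. Otherwise $e^{\theta K}\ge cd/(k_0L^4)$, and the extra factor $e^{c\theta K}$ is at least a power of $d$.

### C.3 One round

Put $\mu_t=|PW|/\sqrt d$, $\varepsilon_t=\mu_t+L\sqrt{k/d}$ and $f=|F_t^\top W|$. The *past* consists of $W$, $V$, the labels and the matrices $XW$ of all batches, and the products $XF_{t'}$ and $X^\top D_aXF_{t'}$ from earlier rounds.

**Lemma C.2.** Suppose that $t\le R$ and that $\mu_t$ is below a small constant. Outside a negligible event, $\|\tilde E_t^\top\tilde E_t-I\|\le C\varepsilon_t$, and in Frobenius norm
$$\Theta_t=\sqrt\delta\,[F_t^\top WG_a]_a+N_t+O\big(\varepsilon_t(f+\sqrt k)\big).$$
Given the past, $N_t$ is a centred Gaussian matrix with covariance at most $CI$.

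*Proof.* Write $F=F_t$ and $Z=XW$. Let $\mathcal Q$ and $\mathcal U$ be the spans of the $F_{t'}$ and of the $D_aXF_{t'}$, over the earlier rounds of this batch. Both have dimension $O(kL)$. The spaces $\mathcal Q$ and $X^\top\mathcal U$ lie in the span of $E_0,\dots,E_{t-B}$, which is orthogonal to $F$ because $\omega<B$. Hence
$$P_{\mathcal U}XF=0,\qquad P_{\mathcal U}XP^\perp=0,\qquad|P_{\mathcal U}Z|\le C\mu_t\sqrt d.$$

The past reveals only adaptively chosen linear measurements of $X$. Given it, $X$ is a known matrix plus $P_{\mathcal U}^\perp\tilde XP_{\mathcal Q,W}^\perp$, where $\tilde X$ has fresh $\mathcal N(0,1/d)$ entries. With $W'=P_{\mathcal Q}^\perp W$, we have $P_{\mathcal Q,W}F=W'(W'^\top W')^{-1}W^\top F$. Setting $F'=P_{\mathcal Q,W}^\perp F$, we get
$$XF=ZW^\top F/d+P_{\mathcal U}^\perp\tilde XF'+O(\varepsilon_tf/\sqrt d).\tag{17}$$

We use two standard estimates. First, given $W$, Bernstein's inequality gives
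$$Z^\top D_aZ/d\approx\delta G_a,\qquad\operatorname{tr}D_a/d\approx0,\qquad\operatorname{tr}(D_aD_{a'})/d\approx\delta\mathbf 1_{a=a'},$$
each with error $O(L/\sqrt d)$. Second, fix a bounded matrix $D$ and a subspace of dimension $O(k)$. On that subspace, $\tilde X^\top D\tilde X$ is within $C\sqrt{k/d}$ of $(\operatorname{tr}D/d)I$, with probability at least $1-e^{-k}$.

*The signal.* We have $W^\top P^\perp X^\top D_aXF=(Z-XPW)^\top D_aXF$. By (17), this equals
$$\delta G_aW^\top F+Z^\top D_aP_{\mathcal U}^\perp\tilde XF'-(XPW)^\top D_aP_{\mathcal U}^\perp\tilde XF'+O(\varepsilon_tf).$$
The second term gives $N_t$. In the third, split $XPW$ into its known and fresh parts. The known part yields a Gaussian matrix of norm $O(\mu_t\sqrt k)$. The fresh part is also $O(\mu_t\sqrt k)$, by the second estimate, since $|\operatorname{tr}(P_{\mathcal U}^\perp D_a)|\le C(L\sqrt d+kL)\le C\sqrt{kd}$.

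*The Gram matrix.* Let $Y=P_{\mathcal U}^\perp[D_aXF]_a$. By (17), $Y=[D_a\tilde XF']_a+O(\varepsilon_t)$ in operator norm. Thus $Y^\top Y=\delta I+O(\varepsilon_t)$ and $\|Z^\top Y\|\le C\varepsilon_t\sqrt d$. Now condition also on $XF$. With a new Gaussian matrix $\tilde X'$,
$$\sqrt\delta\,\tilde E_t=P^\perp P_{\mathcal Q,F,W}X^\top Y+P^\perp P_{\mathcal Q,F,W}^\perp\tilde X'^\top Y.$$
The first term is $P^\perp WZ^\top Y/d+O(\varepsilon_t)=O(\varepsilon_t)$. The second has Gram matrix $Y^\top Y+O(\varepsilon_t)$, because the projections remove only $O(kL)$ dimensions.

Normalizing $\tilde E_t$ therefore changes the signal by $O(\varepsilon_t(f+\sqrt k))$. ∎

### C.4 Conclusion

Let $x_t=\max_{t'\le t}|\Theta_{t'}|/\sqrt{k_0n_{t'}}$. Outside a negligible event, $|N_t|\le C\sqrt k$. As long as Lemma C.2 applies, it combines with Lemma C.1 to give
$$x_t\le C+C\sum_{t'\le t}n_{t'}^{-1/2}+C(1+x_{t-1})\sum_{t'\le t}\varepsilon_{t'},\qquad\sum_{t'\le t}\varepsilon_{t'}\le C\eta\,x_{t-1}+o(1).$$
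The constants do not depend on $\eta$. For small $\eta$, induction shows that $x_t\le C$ and $\mu_t\le C\eta$ up to round $R$. Consequently,
$$\Theta_R=\Theta_R^\circ+\sum_t\mathcal L_{R,t}N_t+O(\eta\sqrt{k_0n_R}).$$

The matrix $\Theta_R^\circ$ depends only on $(W,V)$. So each entry of $\Theta_R^{\circ\top}\mathcal L_{R,t}N_t$ is conditionally a centred Gaussian, with standard deviation at most $Cn_R\sqrt{k_0/n_t}$. These terms sum to $O(L\sqrt{k_0}\,n_R)$, which is $o(k_0n_R)$ because $k_0\ge\lfloor L^3\rfloor$. Therefore
$$\Theta_R^\top\Theta_R^\circ=k_0\big(Q_R+O(\eta n_R)\big).\tag{18}$$

**The output.** When the stream next reaches the reserved batch, form the symmetric operator
$$\mathcal A(Y)=\delta^{-1}\sum_aE_R^\top X^\top D_aXE_R\,YG_a.$$
Given $W$, this batch is independent of $E_R$, which has $o(d)$ columns. With $U=\Theta_R/\sqrt d$, the two estimates above give $\mathcal A(Y)=U\mathcal F(U^\top Y)+o(|Y|)$, uniformly in $Y$.

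Test $\mathcal A$ on $Y=\Theta_R^\circ/|\Theta_R^\circ|$. Since $Q_R\succeq cn_RM^\star$, positivity gives $\langle Q_R,\mathcal F(Q_R)\rangle\ge cn_R^2$. By (18), the top eigenvalue of $\mathcal A$ is at least $c\eta^2$ for small $\eta$. A top unit eigenvector $\hat Y$ must then satisfy $|U^\top\hat Y|^2\ge c\eta^2$. The output $\hat W=E_R\hat Y$ has $\mathrm{Ov}\ge c\eta^2$ with high probability.

**Memory.** The algorithm stores $O(kdL)$ numbers. The Gram matrices are close to the identity, so each round is $d^{O(1)}$-Lipschitz near the exact trajectory. There are $O(L)$ rounds. Rounding to $O(L^2)$ bits thus changes $E_R$ and $\mathcal A$ by $o(1)$, which does not affect the output step. The total is $O(kdL^3)\le S$ bits, and at most $K$ passes are used. ∎
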